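\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defi}{Definition}
\newtheorem{ex}{Example}
\newcommand{\F}{\mathbb{F}_q}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{^{\intercal}}

\begin{document}

\title{Slepian--Wolf Coding Is First-Order Optimal for Distributed Multiplication of Noisy Square Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two encoders observe correlated $m\times l$ matrices $A$ and $B$ over a fixed finite field, and a receiver must compute $A\T B$. We determine the rate region to first order for $l\ge m\to\infty$, provided that each matrix, given the other, contains independent additive noise on a fraction $\delta$ of its entries, where $\delta m\to\infty$. This covers all sources whose entry pairs are i.i.d.\ with a fixed law of full support, and arbitrarily correlated matrices after such a perturbation. The answer is the Slepian--Wolf region. The optimal sum rate is $H(A,B)-o(ml)$, even when the product has far less entropy, and every reliable code reveals both factors up to $o(ml)$ symbols per realization. The same holds for products of any fixed number of such noisy square matrices. The converse rests on a new entropy inequality, proved with the polynomial Freiman--Ruzsa theorem: a sparsely perturbed square matrix loses almost no entropy when multiplied by an invertible matrix, even one that depends arbitrarily on the unperturbed matrix. For tall matrices of bounded aspect ratio with i.i.d.\ full-support entries, we obtain a converse that exceeds the cut-set bound by a fixed fraction of $I(A;B)$. For doubly symmetric binary entries, we show that Slepian--Wolf coding is no longer first-order optimal at any fixed aspect ratio $m/l>4$.
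\end{abstract}

\begin{IEEEkeywords}
Distributed computation, distributed matrix multiplication, structured coding, Slepian--Wolf region, polynomial Freiman--Ruzsa theorem.
\end{IEEEkeywords}

\section{Introduction}

Matrix products account for much of the work in scientific computing and machine learning. Their factors are often held at different sites and are often correlated, so it is natural to ask how little the sites can transmit to a receiver that wants only the product.

There are two classical kinds of savings. Slepian and Wolf~\cite{SW} showed that separate encoders can deliver both sources at the sum rate $H(A,B)$. K\"orner and Marton~\cite{KM} showed that a receiver that wants only $A+B$ can sometimes be served at a much lower rate, using codes matched to the addition. Malak~\cite{Malak24,Malak25} posed the corresponding question for the product $A\T B$ of correlated $m\times l$ matrices, and designed structured codes for it.

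The question has been open even for the simplest source. Let $A$ be a uniform binary $m\times m$ matrix, and obtain $B$ by flipping each entry independently with probability $p$. The product has at most $m^2$ bits of entropy, and the cut-set bound $H(A|B)+H(B|A)$ equals $2m^2h(p)$. Delivering both factors costs $m^2(1+h(p))$ bits. We prove that the last value is the optimal sum rate up to $o(m^2)$, for every fixed $p\in(0,1/2)$, and that the same conclusion holds for a very wide class of sources.

\subsection{Main Contributions}

The field $\F$ is fixed throughout, and the converses apply to all codes of all blocklengths. We call a source \emph{$\delta$-smooth} if each matrix, given the other, contains independent additive noise on a fraction $\delta$ of its entries (Definition~\ref{def:smooth}).

\begin{itemize}
\item {\bf The rate region for square and wide matrices.} For every $\delta$-smooth source with $l\ge m$ and $\delta m\ge4$, the optimal sum rate $R^\Sigma$ satisfies
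\[
H(A,B)-\frac{c_q\,ml}{(\log_2\delta m)^{1/3}}\ \le\ R^\Sigma\ \le\ H(A,B),
\]
where $c_q$ depends only on $q$ (Theorem~\ref{th:square}). Together with the known bounds on the individual rates, this determines the rate region to first order when $\delta m\to\infty$. The entries need not be independent, identically distributed or symmetric.

\item {\bf The receiver learns both factors.} Under the same assumptions, a reliable code leaves the receiver with only $o(ml)$ symbols of uncertainty about $(A,B)$ per realization. This remains true if the encoders use private randomness, or if the second encoder sees the first message. The result extends to chain products of a fixed number of smooth square matrices with separate encoders (Theorem~\ref{th:chain}).

\item {\bf An entropy inequality for matrix products.} Let $G$ and $W$ be arbitrarily dependent $m\times m$ matrices with $G$ invertible, and let $Z$ be independent noise of density $\delta$, with $\delta m\to\infty$. Theorem~\ref{th:entropy} gives
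\[
H\big(G(W+Z)\,\big|\,Z\big)\ \ge\ H(W)-o(m^2).
\]
The inequality fails if $\delta m$ stays bounded (Example~\ref{ex:sharp}).

\item {\bf Tall matrices.} For i.i.d.\ entry pairs with a fixed law of full support, and $m\le rl$ with $r$ a fixed integer, the optimal sum rate exceeds the cut-set bound by at least $\frac{2}{r+1}I(A;B)-o(ml)$ (Theorem~\ref{th:tall}). For doubly symmetric binary entries, a structured code gains a constant fraction over Slepian--Wolf coding at every fixed ratio $m/l>4$ (Proposition~\ref{prop:tall}). So the main theorem needs a restriction on the shape. We do not determine the exact rate for tall matrices.
\end{itemize}

\subsection{Related Work and Connections to the State of the Art}

\paragraph{Optimality of unstructured coding}
Han and Kobayashi~\cite{HK} characterized the functions whose rate region is the Slepian--Wolf region for every full-support source. Their condition requires the function to take different values at any two points that differ in both arguments. Matrix multiplication is far from satisfying it, because $(A,B)$ and $(gA,(g\T)^{-1}B)$ have the same product for every invertible $g$. Their arguments, like those of Ahlswede and Csisz\'ar~\cite{AC}, still give the individual bounds $R_1\ge H(A|B)$ and $R_2\ge H(B|A)$.

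For modulo sums, Nair and Wang~\cite{NW} showed that Slepian--Wolf coding is optimal if the function has at least as much entropy as one source, conditionally on every auxiliary variable generated from the other. Tsujino and Watanabe~\cite{TW} recently determined the binary sources for which it is optimal. We use the reduction of Nair and Wang. Our work lies in proving the required entropy comparison for matrix products.

\paragraph{Structured coding for matrix products}
The schemes in~\cite{Malak24,Malak25} apply the codes of K\"orner and Marton, and of Ahlswede and Han~\cite{AH}, to linear and quadratic functions of the sources. The converses there are of cut-set type. For independent uniform factors, Jia and Jafar~\cite{JJ} computed the entropy of the product over large fields, and Cai and Zhu~\cite{CZ} determined its information complexity up to an additive constant. For the correlated binary source above, we know of no earlier evaluated converse stronger than $m^2\max\{1,2h(p)\}$.

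Our result conflicts with one earlier claim. The proof of~\cite[Prop.~9]{Malak25} asserts that the sum rate $ml(1+3h(p))/2$ is achievable for this source when $h(p)\ge1/2$. That proof takes the codewords for $A+B$ to deliver other sums at no extra rate. Corollary~\ref{cor:iid} shows that the asserted rate is not achievable for large square matrices when $h(p)<1$.

\paragraph{Additive combinatorics and other tools}
The one deep result that we use is Marton's conjecture, or the polynomial Freiman--Ruzsa (PFR) theorem, proved by Gowers, Green, Manners and Tao~\cite{GGMT1,GGMT2}. It has been applied to channel coding by Abbe, Sandon, Shashkov and Viazovska~\cite{ASSV}. We combine it with Tao's entropic Balog--Szemer\'edi--Gowers lemma~\cite{Tao}, the pinning technique of Montanari~\cite{Mon} and of Raghavendra and Tan~\cite{RT}, and self-correction of linear maps~\cite{BLR}. Theorem~\ref{th:entropy} resembles the entropy-preserving mergers of Dvir and Wigderson~\cite{DW}, which use a uniform seed over a large field. Here the field is fixed and the seed $Z$ is sparse. Our source class is modeled on smoothed analysis~\cite{ST}.

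\subsection{Organization}

Section~\ref{sec:model} defines the model and the smooth sources. Section~\ref{sec:ach} gives the achievable rates. Section~\ref{sec:conv} proves the entropy inequality and derives the converses from it, and Section~\ref{sec:concl} lists what remains open.

{\bf Notation.} Entropies, rates and $\log$ are in base $q$, and $h$ is the binary entropy function in bits. All random variables take finitely many values. We write $X^n=(X(1),\dots,X(n))$ for a sequence of realizations, and $\kappa(G)$ for the dimension of the kernel of a square matrix $G$. A \emph{subgroup} is an additive subgroup $C\le\F^m$. Its quotient map is $\pi:\F^m\to\F^m/C$, and $\pi G$ is the map $v\mapsto\pi(Gv)$. Unless stated otherwise, constants in $O(\cdot)$ depend only on $q$. For $\delta m\ge4$ we put
\[
\varepsilon=\varepsilon(\delta,m)=(\log_2\delta m)^{-1/3},\qquad\text{so that}\qquad 1/\delta\le\varepsilon m .
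\]

\section{System Model and Problem Statement}
\label{sec:model}

Let $(A,B)$ be a pair of random matrices in $\F^{m\times l}$, let $D=A\T B$, and let $(A^n,B^n,D^n)$ consist of $n$ i.i.d.\ realizations. We call the matrices \emph{wide} if $l>m$ and \emph{tall} if $l<m$.

\begin{defi}[Codes and achievable rates]
A code consists of messages $M_1=f_1(A^n)$ and $M_2=f_2(B^n)$, and a decoder that estimates $D^n$ from $(M_1,M_2)$. A pair $(R_1,R_2)$ is achievable if there are codes whose error probability tends to $0$ as $n\to\infty$, with $M_i$ taking at most $q^{nR_i+o(n)}$ values. The infimum of $R_1+R_2$ over achievable pairs is $R^\Sigma$.
\end{defi}

This is the model of~\cite{Malak25}. The blocklength tends to infinity first, and we then study the region for large matrices. By Fano's inequality, a reliable sequence of codes has
\begin{equation}\label{eq:fano}
H(D^n|M_1,M_2)=o(n).
\end{equation}

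\begin{defi}[Noise and smoothness]\label{def:smooth}
A \emph{$\delta$-noise} is an array with independent entries, each of which is drawn uniformly from $\F$ with probability $\delta$ and is set to $0$ otherwise. An array $B$ is \emph{$\delta$-smooth given $S$} if, on a suitable probability space, $B=W+Z$ where $Z$ is a $\delta$-noise independent of $(W,S)$. The source $(A,B)$ is $\delta$-smooth if each matrix is $\delta$-smooth given the other.
\end{defi}

The sum of a $\delta'$-noise and an independent $\delta''$-noise is a $\delta$-noise, where
\begin{equation}\label{eq:conv}
1-\delta=(1-\delta')(1-\delta'').
\end{equation}
Hence $\delta$-smoothness implies $\delta'$-smoothness for every $\delta'\le\delta$. A $\delta$-smooth source with $\delta>0$ has full support.

\begin{ex}\label{ex:iid}
{\bf (Entrywise correlation.)} Suppose that the entries of $B$ are conditionally independent given $S$, and that each takes every value with conditional probability at least $\delta/q$, where $\delta<1$. Subtract $\delta/q$ from these probabilities, divide by $1-\delta$, and draw the entries of $W$ from the resulting laws. Then $W+Z$ has the conditional law of $B$, so $B$ is $\delta$-smooth given $S$.

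In particular, if the pairs $(a_{ij},b_{ij})$ are i.i.d.\ with a law of full support, the source is $\delta$-smooth for a constant $\delta>0$. One case is the doubly symmetric binary source ${\rm DSBS}(p)$, $0<p<1/2$, in which $a_{ij}$ is a uniform bit and $b_{ij}$ is that bit flipped with probability $p$.
\end{ex}

\begin{ex}
{\bf (Arbitrary correlation, slightly perturbed.)} Let $(A_0,B_0)$ have any joint law, for instance with $B_0=A_0$ or $A_0\T B_0=I$. Adding independent $\delta$-noises to $A_0$ and $B_0$ gives a $\delta$-smooth source.
\end{ex}

\section{Achievability}
\label{sec:ach}

By~\cite{SW}, the receiver can recover both factors, and hence $D^n$, whenever
\begin{equation}\label{eq:SW}
R_1\ge H(A|B),\qquad R_2\ge H(B|A),\qquad R_1+R_2\ge H(A,B).
\end{equation}
This is the only scheme that we need for square and wide matrices. The next result shows that it can be improved for tall matrices. Splitting the rows into halves and sending quadratic terms follows the approach of~\cite{Malak25}.

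\begin{prop}\label{prop:tall}
{\bf (A first-order gain for tall binary matrices.)} Let $q=2$, let the entry pairs be i.i.d.\ ${\rm DSBS}(p)$, and put $\rho=1+h(2p(1-p))-2h(p)$, so that $\rho\ge1-h(p)>0$. For even $m\ge4l$ and $l\to\infty$,
\[
R^\Sigma\le H(A,B)-\rho\,l\,(m/2-2l)+o(ml).
\]
\end{prop}

\begin{proof}
Split $A$, $B$ and $N=A+B$ into top and bottom halves, indexed by $1$ and $2$. Put $\bar A=A_1+A_2$ and $\bar B=B_1+B_2$. Over $\mathbb F_2$,
\begin{equation}\label{eq:id}
\begin{split}
A\T B&=A_1\T\bar B+\bar A\T B_1+\bar A\T\bar B\\
&=\bar A\T A_1+(\bar B\T B_1)\T+\bar A\T N_1+N_1\T\bar B+\bar A\T\bar B .
\end{split}
\end{equation}
An entry of $N_1$ has conditional entropy $1-\rho$ given the corresponding entry of $N_1+N_2=\bar A+\bar B$. Linear codes achieve the Slepian--Wolf bound~\cite{Cs}. So there is a full-rank $Q\in\mathbb F_2^{l\times(l-k)}$, with $k=\rho l-o(l)$, such that each row of $N_1$ can be recovered with probability $1-o(1)$ from the corresponding rows of $N_1Q$ and $\bar A+\bar B$. Define
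\[
F_1=(\bar A,\ A_1Q,\ \bar A\T A_1),\qquad F_2=(\bar B,\ B_1Q,\ \bar B\T B_1).
\]
Fano's inequality, applied to each row, gives $H(N_1|F_1,F_2)=o(ml)$. The Ahlswede--Han scheme~\cite{AH} sends $(F_1,F_2)$ by Slepian--Wolf coding and $N_1=A_1+B_1$ by a common linear code, at the sum rate $H(F_1,F_2)+2H(N_1|F_1,F_2)$. The receiver then obtains $D$ from~\eqref{eq:id}.

The triple $(N,\bar A,A_1Q)$ determines $\bar B$, $B_1Q$, $\bar A\T A_1Q$ and $\bar B\T B_1Q$. It therefore leaves at most $2^{lk}$ possibilities for each quadratic term. Thus
\[
H(F_1,F_2)\le ml\,h(p)+\frac{ml}2+\frac{m(l-k)}2+2lk=H(A,B)-k(m/2-2l).\qedhere
\]
\end{proof}

\section{Converses}
\label{sec:conv}

\subsection{An Entropy Inequality for Matrix Products}

Conditionally on the first message, $A$ can have an essentially arbitrary distribution, but the noise in $B$ is unaffected. We show that this noise alone prevents the product from having much less entropy than $B$.

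\begin{theo}\label{th:entropy}
{\bf (Multiplication does not compress a noisy matrix.)} Let $G\in\F^{m\times m}$, $W\in\F^{m\times l}$ and $S$ have any joint distribution. Let $Z\in\F^{m\times l}$ be a $\delta$-noise independent of $(G,W,S)$, with $\delta m\ge4$. Then
\begin{equation}\label{eq:main}
H\big(G(W+Z)\,\big|\,Z,S\big)\ \ge\ H(W|S)-l\,\E\kappa(G)-O\big(\varepsilon\,m(m+l)\big).
\end{equation}
\end{theo}

{\bf Outline of the proof.} We first reveal the values of $G$ on a small number of random vectors. After this pinning, its values on further random vectors are nearly independent. We then compare the two sides of~\eqref{eq:main} one column at a time. Among many noise densities there is one at which adding two independent noises hardly increases the entropy of $Gz$. At that density, the PFR theorem gives a subgroup $C$ such that $Gz$ is nearly uniform on a coset of $C$. Noise vectors generate almost all of $\F^m$, so $G$ is nearly deterministic modulo $C$. Multiplying a column by $G$ and reducing modulo $C$ therefore loses at most about $\log|C|+\kappa(G)$ symbols, and the noise restores about $\log|C|$ of them.

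We need four lemmas. The first rests on an argument of Odlyzko~\cite{Odl}.

\begin{lem}\label{lem:noise}
{\bf (Noise avoids small subgroups.)} Let $0<\delta\le1$.
\begin{enumerate}
\item[(a)] If $X=W+Z\in\F^{m\times m}$ and $Z$ is a $\delta$-noise independent of $W$, then $\E\kappa(X)\le2/\delta$.
\item[(b)] Let $C$ be a fixed subgroup, let $G\in\F^{m\times m}$ be random, and let $z\in\F^m$ be an independent $\delta$-noise. Then
$H(\pi G)\le 2m(\log_2q)\,H(\pi Gz\,|\,z)+2m/\delta$.
\end{enumerate}
\end{lem}

\begin{proof}
For a subgroup $K\le\F^m$, let $K_i=\{v_i: v\in K,\ v_1=\dots=v_{i-1}=0\}$ and $J=\{i:K_i\ne\F\}$. Eliminating one coordinate at a time shows that $K$ and the vectors supported on $J$ together generate $\F^m$. If $K$ is a subspace, then $|J|$ is its codimension. Within a coset of $K$, the first $i-1$ coordinates confine the $i$th to a coset of $K_i$. A noise entry lies in a given coset of a proper subgroup with probability at most $1-\delta/2$. Hence, for a $\delta$-noise $z$ and every $v$,
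\begin{equation}\label{eq:odl}
\mathbb P(z\in v+K)\le(1-\delta/2)^{|J|}.
\end{equation}

(a) Condition on $W$. By~\eqref{eq:odl}, column $j$ of $X$ lies in the span of the earlier columns with probability at most $(1-\delta/2)^{m-j+1}$. Sum over $j$.

(b) Let $\Omega=\{v: H(\pi Gv)\le2H(\pi Gz|z)\}$, and let $K$ be the subgroup generated by $\Omega$. Markov's inequality gives $\mathbb P(z\in K)\ge1/2$, so $|J|\le2/\delta$ by~\eqref{eq:odl}. Each new generator at least doubles a subgroup, so at most $m\log_2q$ elements of $\Omega$ generate $K$. The additive map $\pi G$ is determined by its values on these elements and by the columns of $G$ indexed by $J$. Subadditivity of entropy gives the bound.
\end{proof}

\begin{lem}\label{lem:pin}
{\bf (Pinning.)} Let $G\in\F^{m\times m}$ and $S$ be random, let $\mu$ be a law on $\F^m$, and let $s,w\ge1$ be integers. Let $\sigma$ be uniform on $\{0,\dots,s-1\}$ and let $y_1,y_2,\ldots\sim\mu$, all independent of each other and of $(G,S)$. Put
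\[
U=(S,\ \sigma,\ y_1,\dots,y_\sigma,\ Gy_1,\dots,Gy_\sigma).
\]
Then, for every random variable $X$ and every $y\sim\mu$ independent of $(G,U,X)$,
\[
I(X;Gy\,|\,y,U)\le\frac{I(X;G|U)}{w}+\frac{mw}{s}.
\]
\end{lem}

\begin{proof}
The numbers $a_t=H(Gy_{t+1}\,|\,y_1,\dots,y_{t+1},Gy_1,\dots,Gy_t,S)$ lie in $[0,m]$ and are nonincreasing in $t\ge0$. Telescoping gives $\E[a_\sigma-a_{\sigma+w}]\le mw/s$, and we have $H(Gy|y,U)=\E a_\sigma$. Let $Y$ have $w$ i.i.d.\ columns with law $\mu$, independent of $(G,U,X)$. Then
\begin{align*}
w\,H(Gy|y,U,X)&\ge H(GY|Y,U,X)\ge H(GY|Y,U)-I(X;G|U)\\
&=\sum_{u=0}^{w-1}\E a_{\sigma+u}-I(X;G|U)\ge w\Big(\E a_\sigma-\frac{mw}s\Big)-I(X;G|U).
\end{align*}
Divide by $w$.
\end{proof}

The Ruzsa distance is $d[X;Y]=H(X'-Y')-\frac12H(X)-\frac12H(Y)$, where $X'$ and $Y'$ are independent copies of $X$ and $Y$. We use the following form of the PFR theorem.

\smallskip
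\noindent{\bf PFR theorem~\cite[Thm.~1.3]{GGMT2}.} \emph{There is an absolute constant $c$ such that, for any random variables $X,Y$ in a finite abelian group in which every element has order dividing $\tau$, there is a subgroup $C$ with $d[X;u_C]\le c\,\tau^3d[X;Y]$, where $u_C$ is uniform on $C$.}
\smallskip

We apply it to $\F^m$, with $\tau$ the characteristic of $\F$.

\begin{lem}\label{lem:pfr}
{\bf (Finding a subgroup.)} Let $X,Y\in\F^m$ be jointly distributed, and let
\[
\Delta=3I(X;Y)+2H(X+Y)-H(X)-H(Y).
\]
There is a subgroup $C$, which is a function of $X+Y$, such that
\[
H(\pi X\,|\,X+Y)=O(\Delta),\qquad \E\log|C|\le H(X)+O(\Delta).
\]
\end{lem}

\begin{proof}
We start with the entropic Balog--Szemer\'edi--Gowers argument~\cite{Tao,GGMT1}. Let $(X_1,Y_1)$ and $(X_2,Y_2)$ be conditionally independent copies of $(X,Y)$ given $\Sigma=X+Y$. Put $N=X_1-Y_2=X_2-Y_1$. By submodularity,
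\[
H(N)+H(N,X_1,Y_1)\le H(N,X_1)+H(N,Y_1)\le2H(X)+2H(Y).
\]
Since $H(N,X_1,Y_1)=2H(X,Y)-H(\Sigma)$, this gives $H(N)\le H(\Sigma)+2I(X;Y)$. Also $H(X|\Sigma)=H(Y|\Sigma)=H(X,Y)-H(\Sigma)$. So the Ruzsa distance between the conditional laws of $X$ and $Y$, averaged over $\Sigma$, is
\[
H(N|\Sigma)-H(X,Y)+H(\Sigma)\le\Delta .
\]
For each value of $\Sigma$, choose $C$ by applying the PFR theorem to these conditional laws. Every random vector $X'$ satisfies
\[
d[X';u_C]=H(\pi X')+\tfrac12\big(\log|C|-H(X')\big)\quad\text{and}\quad H(X')\le H(\pi X')+\log|C| .
\]
Hence both $H(\pi X')$ and $\log|C|-H(X')$ are at most $2d[X';u_C]$. Apply this to the conditional law of $X$, average over $\Sigma$, and use $H(X|\Sigma)\le H(X)$.
\end{proof}

\begin{lem}\label{lem:quot}
{\bf (Entropy modulo a subgroup.)} Let $C$ be a fixed subgroup.
\begin{enumerate}
\item[(a)] For jointly distributed $X,Y\in\F^m$,
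\[
H(X+Y)\ge H(\pi X)+H(Y|X)-2H(\pi Y).
\]
\item[(b)] For jointly distributed $G\in\F^{m\times m}$ and $v\in\F^m$, and an independent uniform $y\in\F^m$,
\[
H(v)\le H(\pi Gv)+\log|C|+\E\kappa(G)+2H(\pi Gy\,|\,y).
\]
\end{enumerate}
\end{lem}

\begin{proof}
(a) We have $H(X+Y)=H(\pi X+\pi Y)+H(X+Y\,|\,\pi X+\pi Y)$. The first term is at least $H(\pi X)-H(\pi Y)$. The second is at least $H(Y|X,\pi Y)\ge H(Y|X)-H(\pi Y)$.

(b) Put $\eta=H(\pi Gy|y)$ and $y'=v+y$. Then $(G,y')$ has the same law as $(G,y)$. Since $\pi Gy'=\pi Gv+\pi Gy$,
\[
H(v|\pi Gv)=H(y'|\pi Gv,y)\le H(y'|\pi Gv,y,\pi Gy)+\eta\le H(y'|\pi Gy')+\eta .
\]
By the chain rule, $H(y'|\pi Gy')=m+\eta-H(\pi Gy')$. Finally,
\[
H(\pi Gy')\ge H(\pi Gy'|G)\ge m-\E\kappa(G)-\log|C|.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:entropy}]
Let $L=\lfloor\frac12\log_2\delta m\rfloor\ge1$ and $\theta=m/L$. Then $L^{-1/3}=O(\varepsilon)$ and $m\ge\delta m\ge4^L$. Define densities $\delta_0,\dots,\delta_L$ by
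\[
\delta_0=2^{-L}\delta,\qquad 1-\delta_{i+1}=(1-\delta_i)^2 .
\]
They satisfy $\delta_i\le\delta$ and $1/\delta_i\le m2^{-L}\le\theta$. By~\eqref{eq:conv}, the sum of two independent $\delta_i$-noises is a $\delta_{i+1}$-noise.

Below, a \emph{fresh} vector is one that is independent of everything introduced before it. We apply Lemmas~\ref{lem:noise}, \ref{lem:pfr} and~\ref{lem:quot} for each value of the conditioning variables and then average. This is valid because their bounds are linear.

{\bf Step 1: Pinning.} Perform $L+2$ pinnings as in Lemma~\ref{lem:pin}, with lengths and vectors independent of each other and of $(G,W,S,Z)$:
\begin{itemize}
\item for each $0\le i\le L$, one with $\mu$ the $\delta_i$-noise, $s=L^2$ and $w=L$;
\item one with $\mu$ uniform, $s=\lceil mL^{-1/3}\rceil$ and $w=\lceil mL^{-2/3}\rceil$.
\end{itemize}
Let $P$ collect all the lengths, the pinned vectors and their images under $G$. Each image has entropy at most $m$. Since $m\ge4^L$, there are at most $(L+1)L^2+mL^{-1/3}=O(\varepsilon m)$ images. Thus
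\begin{equation}\label{eq:cost}
H(W|S,P)\ge H(W|S)-O(\varepsilon m^2).
\end{equation}

{\bf Step 2: Reduction to one column.} Let $W_j$ and $Z_j$ denote columns, and put $X_j=G(W_j+Z_j)$. Define
\[
\Phi_j=H(X_{\le j},W_{>j}\,|\,Z_{\le j},S,P),\qquad U_j=(S,P,Z_{<j},X_{<j},W_{>j}).
\]
Then $\Phi_0=H(W|S,P)$, and $\Phi_l$ is at most the left side of~\eqref{eq:main}. Since $Z_j$ is independent of $(G,W_j,U_j)$, the chain rule gives
\[
\Phi_j-\Phi_{j-1}=H(X_j|Z_j,U_j)-H(W_j|U_j).
\]
Fix $j$ and write $U=U_j$. By~\eqref{eq:cost}, it suffices to prove
\begin{equation}\label{eq:col}
H(X_j|Z_j,U)\ge H(W_j|U)-\E\kappa(G)-O(\varepsilon m).
\end{equation}

Lemma~\ref{lem:pin} applies to each pinning, with the remaining components of $U$ in the role of $S$. For any $X$, any $0\le i\le L$ and a $\delta_i$-noise $z$ independent of $(G,U,X)$, it gives
\begin{equation}\label{eq:sparse}
I(X;Gz\,|\,z,U)\le3\theta\qquad\text{whenever } I(X;G|U)\le2m .
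\end{equation}
In every use of~\eqref{eq:sparse}, $X$ will consist of noise vectors independent of $(G,U)$ and at most two further vectors in $\F^m$, so the condition will hold. For a uniform $y$ independent of $(G,U,X)$, the lemma gives
\begin{equation}\label{eq:dense}
I(X;Gy\,|\,y,U)\le\frac{L^{2/3}}m\,I(X;G|U)+2mL^{-1/3}.
\end{equation}

{\bf Step 3: Choice of the subgroup.} Let $\phi_i=H(Gz|z,U)$ for a fresh $\delta_i$-noise $z$. These numbers lie in $[0,m]$, so we can fix $i<L$ with
\begin{equation}\label{eq:scale}
\phi_{i+1}-\phi_i\le\theta .
\end{equation}
Let $z_1,z_2$ be fresh $\delta_i$-noises, and put $T=(z_1,z_2,G(z_1+z_2))$. Given $(z_1,z_2,U)$, the vectors $Gz_1$ and $Gz_2$ each have conditional entropy $\phi_i$, and their sum has conditional entropy $\phi_{i+1}$. Their conditional mutual information is at most $3\theta$, by~\eqref{eq:sparse} with $z=z_1$ and $X=(z_2,Gz_2)$. So the average of $\Delta$ in Lemma~\ref{lem:pfr} is at most $11\theta$. The lemma gives a subgroup $C$, which is a function of $(U,T)$, with
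\begin{equation}\label{eq:C}
H(\pi Gz_1|U,T)=O(\theta),\qquad \E\log|C|\le \phi_i+O(\theta).
\end{equation}
We also have
\begin{equation}\label{eq:left}
H(Gz_1|U,T)=H(Gz_1,Gz_2|z_1,z_2,U)-\phi_{i+1}\ge \phi_i-4\theta .
\end{equation}
Moreover, \eqref{eq:sparse} with $z=z_1+z_2$ and $X=W_j$ shows that
\begin{equation}\label{eq:WT}
H(W_j|U,T)\ge H(W_j|U)-3\theta .
\end{equation}

{\bf Step 4: $G$ is nearly deterministic modulo $C$.} Let $z_3$ be a fresh $\delta_i$-noise. By~\eqref{eq:left}, and by~\eqref{eq:sparse} with $z=z_3$ and $X=(T,Gz_1)$,
\[
H(Gz_1\,|\,Gz_3,z_3,U,T)\ge \phi_i-7\theta .
\]
The vector $z_1+z_3$ is a $\delta_{i+1}$-noise, and $T$ contains $z_1$. So Lemma~\ref{lem:quot}(a) gives
\begin{align*}
\phi_{i+1}&\ge H(Gz_3+Gz_1\,|\,z_3,U,T)\\
&\ge H(\pi Gz_3|z_3,U,T)+\phi_i-7\theta-2H(\pi Gz_1|U,T).
\end{align*}
By~\eqref{eq:scale} and~\eqref{eq:C}, it follows that
\begin{equation}\label{eq:z3}
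H(\pi Gz_3\,|\,z_3,U,T)=O(\theta).
\end{equation}
Since $z_3$ is independent of $(G,U,T)$ and $1/\delta_i\le\theta$, Lemma~\ref{lem:noise}(b) now gives $H(\pi G|U,T)=O(m\theta)$. Hence
\[
I(T,\pi G;G\,|\,U)\le m+O(m\theta)=O(m^2/L).
\]
Let $y$ be a fresh uniform vector. Given $(y,U,T)$, the value $\pi Gy$ is a function of $\pi G$, and it is also a function of $Gy$. Therefore~\eqref{eq:dense}, with $X=(T,\pi G)$, yields
\begin{equation}\label{eq:eta}
H(\pi Gy\,|\,y,U,T)\le I(T,\pi G;Gy\,|\,y,U)=O(mL^{-1/3})=O(\varepsilon m).
\end{equation}

{\bf Step 5: The column inequality.} Since $\delta_i\le\delta$, there is a fresh noise $z_4$ such that $z_3+z_4$ is a $\delta$-noise. Put $V=G(W_j+z_4)$. The pair $(z_3,z_4)$ is independent of $(G,W_j,U,T)$, so
\begin{align*}
H(X_j|Z_j,U)&=H(V+Gz_3\,|\,z_3,z_4,U)\ \ge\ H(V+Gz_3\,|\,z_3,z_4,U,T)\\
&\overset{(a)}{\ge}H(\pi V|z_4,U,T)+H(Gz_3|V,z_3,z_4,U,T)-2H(\pi Gz_3|z_3,U,T)\\
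&\overset{(b)}{\ge}H(\pi V|z_4,U,T)+\phi_i-O(\theta)\\
&\overset{(c)}{\ge}H(W_j|U,T)-\E\log|C|-\E\kappa(G)+\phi_i-O(\varepsilon m)\\
&\overset{(d)}{\ge}H(W_j|U)-\E\kappa(G)-O(\varepsilon m).
\end{align*}
Here $(a)$ is Lemma~\ref{lem:quot}(a). Step $(b)$ uses~\eqref{eq:z3}, and~\eqref{eq:sparse} with $z=z_3$ and $X=(T,z_4,V)$. Step $(c)$ is Lemma~\ref{lem:quot}(b) with $v=W_j+z_4$, together with~\eqref{eq:eta} and $\theta=O(\varepsilon m)$. Step $(d)$ uses~\eqref{eq:C} and~\eqref{eq:WT}. This proves~\eqref{eq:col}, and hence the theorem.
\end{proof}

\begin{ex}\label{ex:sharp}
{\bf (Theorem~\ref{th:entropy} needs $\delta m\to\infty$ for a loss of $o(m^2)$.)} Let $l=m$, let $W$ be uniform on the invertible matrices, let $G=W^{-1}$, and let $\delta=\lambda/m$ with $\lambda$ fixed. Given $Z$, the matrix $G(W+Z)=I+GZ$ depends only on the columns of $G$ indexed by the nonzero rows of $Z$. Its conditional entropy is thus at most $(1-e^{-\lambda}+o(1))m^2$, whereas $H(W)=m^2-O(1)$.
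\end{ex}

The converses use the following version for sequences. We write $(GB)^n$ for $(G(t)B(t))_{t\le n}$.

\begin{cor}\label{cor:n}
{\bf (Multi-letter form.)} Let $G(t)\in\F^{m\times m}$ and $B(t)\in\F^{m\times l}$ for $t\le n$. If $B^n$ is $\delta$-smooth given $(G^n,S)$ and $\delta m\ge4$, then
\[
H\big((GB)^n\,\big|\,S\big)\ge H(B^n|S)-l\sum_{t=1}^n\E\kappa(G(t))-O\big(n\varepsilon\,m(m+l)\big).
\]
\end{cor}

\begin{proof}
Let $\delta'=\min\{\delta,2/\sqrt m\}$. Then $\delta'm\ge\max\{4,\sqrt{\delta m}\}$, so $\varepsilon(\delta',m)=O(\varepsilon)$. Write $B^n=W^n+Z^n$, where $Z^n$ is a $\delta'$-noise independent of $(G^n,W^n,S)$. Each entry of $Z^n$ has entropy at most $h(\delta')+\delta'=O(m^{-1/4})=O(\varepsilon)$. Hence
\[
H(W^n|S)\ge H(B^n|S)-O(n\varepsilon ml).
\]
Let $S_t$ consist of $S$, the pairs $(Z(u),G(u)B(u))$ for $u<t$, and the matrices $W(u)$ for $u>t$. Telescoping as in Step~2 gives
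\[
H\big((GB)^n|Z^n,S\big)-H(W^n|S)=\sum_{t=1}^n\Big[H\big(G(t)B(t)\,|\,Z(t),S_t\big)-H\big(W(t)|S_t\big)\Big].
\]
Since $Z(t)$ is independent of $(G(t),W(t),S_t)$, Theorem~\ref{th:entropy} applies to each term. Removing the conditioning on $Z^n$ can only increase the entropy of $(GB)^n$.
\end{proof}

\subsection{Square and Wide Matrices}

We first recall the bounds on the individual rates, in the form that we will also need for tall matrices.

\begin{lem}\label{lem:HK}
{\bf (After Han and Kobayashi~\cite{HK}.)} If $(A,B)$ has full support, every reliable sequence of codes satisfies $H(M_1|B^n)=nH(A|B)-o(n)$, and symmetrically for $M_2$. In particular, $R_1\ge H(A|B)$ and $R_2\ge H(B|A)$.
\end{lem}

\begin{proof}
Let $\beta=\min_{a,b}\mathbb P(B=b|A=a)>0$, and let $P_e$ be the error probability. Fix $t$. Call $(A^n,(B(u))_{u\ne t})$ bad if the code errs for some value of $B(t)$. It is bad with probability at most $P_e/\beta$. Given $(M_1,B^n)$, run the second encoder and the decoder with each matrix $b$ in place of $B(t)$. Outside the bad event this yields $A(t)\T b$ for every $b$, and hence $A(t)$. By Fano's inequality, $H(A(t)|M_1,B^n)\to0$ uniformly in $t$. Finally, $H(M_1|B^n)=nH(A|B)-H(A^n|M_1,B^n)$.
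\end{proof}

\begin{theo}\label{th:square}
{\bf (First-order optimality of Slepian--Wolf coding.)} Let $l\ge m$, and let $(A,B)$ be $\delta$-smooth with $\delta m\ge4$. There is a constant $c_q$, depending only on $q$, such that every code of every blocklength satisfies
\begin{equation}\label{eq:leak}
H(A^n,B^n|M_1,M_2)\le c_q\,n\varepsilon ml+2H(D^n|M_1,M_2).
\end{equation}
This holds even if the encoders use independent private randomness and $M_2$ may depend on $M_1$. Every achievable pair satisfies
\begin{equation}\label{eq:outer}
R_1\ge H(A|B),\qquad R_2\ge H(B|A),\qquad R_1+R_2\ge H(A,B)-c_q\,\varepsilon ml .
\end{equation}
\end{theo}

\begin{proof}
Let $G$ consist of the first $m$ rows of $A\T$. Then $GB$ is a submatrix of $D$, and $\E\kappa(G)\le2/\delta\le2\varepsilon m$ by Lemma~\ref{lem:noise}(a). The message $M_1$ is generated from $A^n$ alone, so $B^n$ is $\delta$-smooth given $(G^n,M_1)$. Since $l\ge m$, Corollary~\ref{cor:n} gives
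\begin{equation}\label{eq:compare}
H(D^n|M_1)\ge H(B^n|M_1)-O(n\varepsilon ml).
\end{equation}
The message $M_2$ is generated from $(B^n,M_1)$, so
\[
I(B^n;M_2|M_1)=I(A^n,B^n;M_2|M_1)\ge I(D^n;M_2|M_1).
\]
Combining this with~\eqref{eq:compare} gives
\begin{equation}\label{eq:B}
H(B^n|M_1,M_2)\le H(D^n|M_1,M_2)+O(n\varepsilon ml).
\end{equation}
Next, $B$ and $D$ determine each column of $A$ up to an element of $\ker B\T$. This kernel has expected dimension at most $2/\delta$, by Lemma~\ref{lem:noise}(a) applied to the first $m$ columns of $B$. Hence
\[
H(A^n|B^n,M_1,M_2)\le H(D^n|M_1,M_2)+2n\varepsilon ml .
\]
Adding this to~\eqref{eq:B} proves~\eqref{eq:leak}. The sum-rate bound follows from~\eqref{eq:fano}, \eqref{eq:leak} and
\[
H(M_1)+H(M_2)\ge nH(A,B)-H(A^n,B^n|M_1,M_2).
\]
The other two bounds are Lemma~\ref{lem:HK}.
\end{proof}

Comparing~\eqref{eq:outer} with~\eqref{eq:SW} and using Example~\ref{ex:iid} gives the following.

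\begin{cor}\label{cor:iid}
{\bf (The rate region for i.i.d.\ entries.)} Let the pairs $(a_{ij},b_{ij})$ be i.i.d.\ copies of a fixed pair $(a,b)$ with full support on $\F^2$. As $m\to\infty$ with $l\ge m$, the rate region divided by $ml$ converges to
\[
\{(r_1,r_2):\ r_1\ge H(a|b),\ \ r_2\ge H(b|a),\ \ r_1+r_2\ge H(a,b)\}.
\]
In particular, for ${\rm DSBS}(p)$ entries and every fixed $p\in(0,1/2)$, we have $R^\Sigma=ml\,(1+h(p)-o(1))$.
\end{cor}

For square ${\rm DSBS}(p)$ matrices, the product by itself leaves $H(A,B|D)\ge m^2h(p)$ bits of the factors undetermined. By~\eqref{eq:leak}, a reliable code discloses almost all of these bits as well.

\subsection{Chain Products}

Now let $K$ encoders observe square matrices $A_1,\dots,A_K$, and send $M_k=f_k(A_k^n)$. The receiver wants $D=A_1A_2\cdots A_K$. This setting is proposed as a future direction in~\cite{Malak25}. The Slepian--Wolf region consists of the tuples with $\sum_{k\in\mathcal K}R_k\ge H(A_{\mathcal K}|A_{\mathcal K^c})$ for all $\mathcal K\subseteq\{1,\dots,K\}$, and it is achievable.

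\begin{theo}\label{th:chain}
{\bf (Chain products.)} Suppose that each of $A_1,\dots,A_K\in\F^{m\times m}$ is $\delta$-smooth given all the others, with $\delta m\ge4$. Then every achievable tuple satisfies, for all $\mathcal K$,
\[
\sum_{k\in\mathcal K}R_k\ge H(A_{\mathcal K}|A_{\mathcal K^c})-O(K^2\varepsilon m^2).
\]
\end{theo}

\begin{proof}
Let $M=(M_1,\dots,M_K)$. Fix $k$, and put $G=A_1\cdots A_{k-1}$, $G'=A_{k+1}\cdots A_K$ and $S=(M_{<k},A^n_{>k})$. Kernel dimension is subadditive under products, so $\E\kappa(G)$ and $\E\kappa(G')$ are at most $2K\varepsilon m$ by Lemma~\ref{lem:noise}(a). Since $A_k^n$ is $\delta$-smooth given $(G^n,S)$, Corollary~\ref{cor:n} yields
\[
H(A_k^n|S,M_k)=H(A_k^n|S)-H(M_k|S)\le H\big((GA_k)^n\,|\,S,M_k\big)+O(nK\varepsilon m^2).
\]
The pair $(S,M_k)$ determines $M$ and every $G'(t)$. Moreover, $D$ and $G'$ leave at most $q^{m\kappa(G')}$ possibilities for $GA_k$. Hence
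\[
H(A_k^n|M,A_{>k}^n)\le H(D^n|M)+O(nK\varepsilon m^2).
\]
Summing over $k$ and using Fano's inequality gives $H(A_1^n,\dots,A_K^n|M)\le O(nK^2\varepsilon m^2)+o(n)$. The claim now follows from
\[
H(M_{\mathcal K})\ge H(M_{\mathcal K}|A^n_{\mathcal K^c})=nH(A_{\mathcal K}|A_{\mathcal K^c})-H(A_{\mathcal K}^n|A^n_{\mathcal K^c},M).\qedhere
\]
\end{proof}

\subsection{Tall Matrices}

When $l$ is much smaller than $m$, the product is too short for~\eqref{eq:compare} to hold in general. We can nevertheless assemble a square multiplier from several conditionally independent copies of $A$. The second encoder does not know $A$, so its single message must serve all of them.

\begin{theo}\label{th:tall}
{\bf (A converse for every fixed aspect ratio.)} Let the entry pairs be i.i.d.\ with a fixed law $P_{ab}$ of full support, and fix an integer $r\ge1$. For $m\le rl$ and $m\to\infty$, every achievable pair satisfies
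\begin{equation}\label{eq:star}
r\big(R_1-H(A|B)\big)+R_2\ge H(B)-o(ml),
\end{equation}
and the same with the two encoders exchanged. Consequently,
\begin{equation}\label{eq:tallsum}
R^\Sigma\ge H(A|B)+H(B|A)+\frac{2}{r+1}\,I(A;B)-o(ml).
\end{equation}
\end{theo}

\begin{proof}
Given $B^n$, draw $A_1^n,\dots,A_r^n$ independently from the conditional law of $A^n$. Put
\[
S=(f_1(A_1^n),\dots,f_1(A_r^n)).
\]
Let $G(t)$ be the transpose of the first $m$ columns of the $m\times rl$ matrix $[A_1(t),\dots,A_r(t)]$.

Let $\delta=(\min P_{ab})^r$. Given all the copies, the entries of $B^n$ are independent, and each takes every value with probability at least $\delta$. So $B^n$ is $\delta$-smooth given $(G^n,S)$, by Example~\ref{ex:iid}. Likewise $G(t)$ is $\delta$-smooth given $B(t)$, so $\E\kappa(G(t))\le2/\delta$. As $\delta$ and $r$ are fixed and $m\le rl$, Corollary~\ref{cor:n} gives
\[
H\big((GB)^n|S\big)\ge nH(B)-I(B^n;S)-n\cdot o(ml).
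\]
Each pair $(A_k^n,B^n)$ has the law of the source. By~\eqref{eq:fano}, applied $r$ times, the left side is therefore at most $H(M_2)+o(n)\le nR_2+o(n)$. The components of $S$ are conditionally independent given $B^n$, so Lemma~\ref{lem:HK} gives
\[
I(B^n;S)\le r\,I(B^n;M_1)\le rn\big(R_1-H(A|B)\big)+o(n).
\]
Dividing by $n$ and letting $n\to\infty$ proves~\eqref{eq:star}. The symmetric bound follows because $D\T=B\T A$. Adding the two bounds and dividing by $r+1$ gives~\eqref{eq:tallsum}.
\end{proof}

\begin{cor}
{\bf (Optimality gap for tall binary matrices.)} Let the entries be ${\rm DSBS}(p)$, and let $m=rl$ be even, with a fixed integer $r\ge4$. As $l\to\infty$,
\[
\frac2{r+1}-o(1)\le\frac{R^\Sigma-H(A|B)-H(B|A)}{I(A;B)}\le1-\frac{\rho}{2(1-h(p))}\Big(1-\frac4r\Big)+o(1).
\]
The limiting upper bound tends to $4/r$ as $p\to1/2$. Hence, for $r\ge4$, the coefficient in~\eqref{eq:tallsum} cannot in general be raised above $4/r$.
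\end{cor}

\begin{proof}
The two bounds are Theorem~\ref{th:tall} and Proposition~\ref{prop:tall}. With $x=1-2p\to0$, we have $1-h(p)=\Theta(x^2)$ and $2(1-h(p))-\rho=1-h(2p(1-p))=O(x^4)$.
\end{proof}

\section{Conclusions}
\label{sec:concl}

For large square or wide matrices over a fixed field, and $\delta$-smooth sources with $\delta m\to\infty$, computing the product costs as much as recovering both factors, to first order. This differs sharply from the modulo sum, where structured codes can save a constant fraction of the rate for the same sources. The reason is Theorem~\ref{th:entropy}: whatever the first encoder reveals, a small amount of noise keeps the product almost as uncertain as the second factor.

Several questions remain. For ${\rm DSBS}(p)$ entries, Slepian--Wolf coding is first-order optimal at aspect ratios $m/l\le1$ and suboptimal at fixed ratios above $4$. We do not know where the transition lies, or the exact rate beyond it. We have not shown that the error term $(\log_2\delta m)^{-1/3}$ is sharp. Our constants depend on $q$, so the results say nothing about $q\to\infty$ with the dimensions fixed. Finally, entry laws without full support and protocols with many rounds of interaction are not covered.

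\end{document}
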